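\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\etatr}{\eta^*_{\mathrm{train}}}
\newcommand{\etava}{\eta^*_{\mathrm{valid}}}

\title{A Task-by-Task Proof of the Guarantees for Learning the Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A step size learned from sample tasks can generalize well or badly, depending on the loss used to select it. Wang, Yuan, Wu and Ge proved this for $t$ steps of gradient descent on noisy, under-determined least squares. The training loss selects a constant step size and overfits, whereas the validation loss selects a step size of order $1/t$ and improves on the initialization. Their proof uses more than twenty lemmas and rests on uniform convergence over the task distribution. We give a self-contained proof with five short lemmas, which compare step sizes on one task at a time. It needs no $\epsilon$-nets and no uniform convergence over tasks, and it shows that one training task is enough. We also give short proofs of their guarantees for large samples and for meta-gradient descent.
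\end{abstract}

\section{Introduction}

In the learning-to-learn approach, one tunes an optimizer by running it on sample tasks and minimizing a meta-objective computed from the results \citep{maclaurin,andrychowicz}. The meta-objective can be the final training loss (``train-by-train'') or the loss on held-out data (``train-by-validation''). \citet{metz} observed that this choice affects how well the learned optimizer generalizes.

\citet{wang} proved a separation between the two choices for the step size of gradient descent on least squares. Their theorem allows every step size $\eta\ge0$, and this is what makes it hard. Near the stability threshold, the same step size converges on some tasks and diverges on others. Divergent runs are truncated, so the empirical meta-objective is discontinuous. Much of their proof is spent relating this function to its expectation.

In this paper we show that the two never have to be related. For each meta-objective we find an interval of step sizes with two properties. A fixed reference step size beats everything outside the interval \emph{on every typical task}, and everything inside the interval has the claimed error \emph{on every typical task}. The first property locates the learned step size, and the second gives its performance on a new task.

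\subsection{Our Results}

Our main result is a new proof of the separation theorem \citep[Theorem 5]{wang}, under weaker hypotheses.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Suppose each task has between $d/4$ and $3d/4$ samples in dimension $d$, and the noise level $\sigma$ is a large constant. Train-by-train learns a constant step size, with error of order $\sigma^2$ on new tasks. Train-by-validation learns a step size of order $1/t$, with error a constant below that of the initialization. Both statements hold even with one training task.
\end{theorem}

One of our lemmas also gives the companion result for large samples \citep[Theorem 6]{wang}.

\begin{theorem}[Informal version of Theorem~\ref{thm:large}]
With $n\gg d$ samples per task, train-by-train has error at most $(1+\epsilon)d\sigma^2/n$, again even with one training task.
\end{theorem}

Section~\ref{sec:gen} states both theorems and derives the first from five lemmas, which are proved in Appendix~\ref{app:lemmas}. The only outside results we use are the three textbook Gaussian facts in Appendix~\ref{app:tools}. Appendix~\ref{app:meta}, which is independent of the rest, shortens the convergence proof for meta-gradient descent \citep[Theorem 4]{wang}.

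\subsection{Related Work}

\paragraph{The original proof}
The only earlier proof of the separation that we know is in Appendix B of \citet{wang}. We keep three of its ideas. The inverse smoothness is a good reference step size for train-by-train. For small $\eta t$, the gain from the signal is linear in $\eta t$ and the cost of the noise is quadratic. Finally, the spectrum must be spread out, since otherwise an even number of large steps could return to the origin.

We do not need its divergence threshold, its proof that truncation is monotone in $\eta$, its $\epsilon$-nets, or its concentration bounds across tasks. One projection replaces its moment calculation for the spectrum, and one inequality (Lemma~\ref{lem:norm}) accounts for overfitting in both halves of the theorem.

\paragraph{Sample complexity of tuning}
\citet{gr} treated the choice of step size as a statistical learning problem. \citet{sharma} and \citet{goyal} give pseudo-dimension bounds for much larger classes of objectives and update rules. Such bounds control the gap between the empirical and population meta-objectives, which is the step we remove. They do not locate the minimizer.

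\paragraph{Early stopping}
The formula \eqref{eq:gd} for the iterates is classical; see \citet{yao}. The value of $\eta t$ that we find for train-by-validation agrees with the correspondence between training time and inverse ridge penalty in \citet{ali}. \citet{patil} study the accuracy of cross-validation along a gradient descent trajectory, and \citet{gbr} bound the length of such trajectories. We also bound a length, but our curve is traced by the last iterate as the step size varies, and it extends into the unstable range.

\paragraph{Standard techniques}
The projection in Lemma~\ref{lem:regular} is the first step in the bidiagonalization of a Gaussian matrix \citep{silverstein,de}. Lemma~\ref{lem:holdout} uses the familiar device of bounding the supremum of a one-parameter process by integrating its derivative.

\section{Preliminaries}

We fix notation and then recall the model of \citet{wang}.

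\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $X^\dagger$ for the pseudo-inverse, and $a_+$ for $\max(a,0)$. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only. A constant that depends on $\sigma$ has $\sigma$ as a subscript.

\subsection{Learning-to-learn for Least Squares}

A task has a ground truth $w^*$, uniform on the unit sphere of $\R^d$, and a training set $(X,y)$. Here $X\in\R^{n\times d}$ has independent standard Gaussian entries and $y=Xw^*+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2I_n)$ and $\sigma\ge1$. The training loss is $\hat f(w)=\frac1{2n}\|y-Xw\|^2$. Put
\[
H=\tfrac1nX^\top X,\qquad K=\tfrac1nXX^\top,\qquad \hat w=X^\dagger y,\qquad g=\tfrac1nX^\top y=H\hat w .
\]
The matrices $H$ and $K$ have the same nonzero eigenvalues. Gradient descent on $\hat f$ from $0$ with step size $\eta$ has iterates
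\begin{equation}\label{eq:gd}
v_{\tau,\eta}=\big(I-(I-\eta H)^\tau\big)\hat w=\eta\sum_{j=0}^{\tau-1}(I-\eta H)^jg .
\end{equation}
In particular, $\|v_{\tau,\eta}\|\le\|\hat w\|$ whenever $\eta\|H\|\le1$.

A run of length $t$ is \emph{truncated} if $\|v_{\tau,\eta}\|\ge40\sigma$ for some $\tau\le t$. Its output is then $w_{t,\eta}=40\sigma u$, where $u$ is an arbitrary unit vector fixed in advance. Otherwise the output is $w_{t,\eta}=v_{t,\eta}$. The \emph{error} on the task is
\[
R(\eta)=\|w_{t,\eta}-w^*\|^2\le(41\sigma)^2 .
\]
Note that $R(0)=\|w^*\|^2=1$. Each meta-objective is an average over $m$ independent training tasks.

\paragraph{Train-by-train:} $\hat F_{TbT}(\eta)$ is the average of $\hat f(w_{t,\eta})$.

\paragraph{Train-by-validation:} Each task has a training set of size $n_1$, which takes the place of $n$ above. It also has a validation set $(X',y')$ of $n_2$ fresh samples, with $y'=X'w^*+\xi'$. The meta-objective $\hat F_{TbV}(\eta)$ is the average of $\Delta(\eta)=\frac1{2n_2}\|y'-X'w_{t,\eta}\|^2$.

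\section{Generalization for the Learned Step Size}\label{sec:gen}

In both theorems, $\E R(\eta)$ is the expected error on a new task, with $\eta$ held fixed.

\begin{theorem}\label{thm:main}
There is an absolute constant $\sigma_0$ such that for every $\sigma\ge\sigma_0$ there is a constant $C_\sigma$ with the following property. Let $n,n_1,n_2\in[d/4,3d/4]$, $t\ge2$, $m\ge1$ and $d\ge C_\sigma\log(2m)$. With probability at least $0.99$ over the training tasks:
\begin{enumerate}
\item[(a)] every $\etatr\in\arg\min_{\eta\ge0}\hat F_{TbT}(\eta)$ satisfies
\[
\frac1{5000}\le\etatr\le100\qquad\text{and}\qquad\E R(\etatr)=\Omega(\sigma^2);
\]
\item[(b)] every $\etava\in\arg\min_{\eta\ge0}\hat F_{TbV}(\eta)$ satisfies
\[
\frac{n_1}{2d\sigma^2}\cdot\frac1t\le\etava\le\frac{3n_1}{2d\sigma^2}\cdot\frac1t
\qquad\text{and}\qquad
\E R(\etava)\le\|w^*\|^2-\frac{n_1}{2d\sigma^2}.
\]
\end{enumerate}
\end{theorem}

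This contains Theorem 5 of \citet{wang}. There too $\sigma$ is a large constant on which the other constants depend, and the hypotheses are $t\ge c_2$, $m\ge c_3\log(mt)$ and $d\ge c_4\log(mt)$. We need no lower bound on $m$ and no relation between $d$ and $t$.

\begin{theorem}\label{thm:large}
There is an absolute constant $C$ with the following property. Let $\sigma\ge1$, $0<\epsilon<1$, $m\ge1$, $n\ge C(d/\epsilon+\log m)$ and $t\ge\log_2\frac n{\epsilon d}$. With probability at least $0.99$ over the training tasks, every $\etatr\in\arg\min_{\eta\ge0}\hat F_{TbT}(\eta)$ satisfies
\[
\E R(\etatr)\le(1+\epsilon)\frac{d\sigma^2}n .
\]
\end{theorem}

Theorem 6 of \citet{wang} reaches this conclusion with $n$ at least of order $\frac d{\epsilon^2}\log\frac{nm}{\epsilon d}$ and $m$ at least of order $\frac{n^2}{\epsilon^4d^2}\log\frac{tnm}{\epsilon d}$. We prove Theorem~\ref{thm:large} in Appendix~\ref{app:large}. The rest of this section concerns Theorem~\ref{thm:main}.

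\subsection{Regular Tasks}

We first list everything we use about a training set. Let $n\in[d/4,3d/4]$ be its size, and put
\[
V=\sigma^2d/n\in[\tfrac43\sigma^2,\,4\sigma^2].
\]

\begin{definition}
A task is \emph{regular} if
\begin{enumerate}
\item[(R1)] all eigenvalues of $K$ lie in $[1/50,10]$;
\item[(R2)] $\|y\|\le2\sigma\sqrt n<\|y-40\sigma Xu\|$;
\item[(R3)] both $\langle g,w^*\rangle$ and $\|g\|^2/V$ lie in $[1-1/\sigma,\,1+1/\sigma]$;
\item[(R4)] $\|(K-\mu I)y\|\ge\sigma\sqrt n$ for all $\mu\in\R$.
\end{enumerate}
\end{definition}

None of these conditions involves $\eta$, $t$ or the validation set. By (R1)--(R3), a regular task has
\begin{equation}\label{eq:erm}
0<\|\hat w\|\le\sqrt{50/n}\,\|y\|<15\sigma ,
\end{equation}
so no run with $\eta\le1/10$ is truncated.

\begin{lemma}\label{lem:regular}
For every $\sigma\ge10$ there is $\kappa_\sigma>0$ such that, for $d\ge1/\kappa_\sigma$, a task fails to be regular with probability at most $p:=e^{-\kappa_\sigma d}$.
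\end{lemma}

We take $C_\sigma$ large enough that the lemma applies and $mp\le0.001$. In each half of the theorem, all training tasks are then regular with probability at least $0.999$.

Condition (R4) says that $y$ is far from being an eigenvector of $K$. As a result, no large step size can bring the output back to the origin.

\begin{lemma}\label{lem:norm}
On a regular task, $\|w_{t,\eta}\|\ge\frac{\sigma}{4000}\min(1,\eta t)$ for all $\eta\ge0$.
\end{lemma}

\subsection{Proof for Train-by-train}

A step size that is too small or too large does worse than the inverse smoothness in every eigendirection of every task. This gives the next lemma, which holds for all $n$ and $d$.

\begin{lemma}\label{lem:train}
Let $0<\alpha\le L$. Suppose that on every training task the nonzero eigenvalues of $H$ lie in $[\alpha,L]$, $0<\|\hat w\|<40\sigma$, and $\hat f(40\sigma u)>\hat f(0)$. Then every minimizer of $\hat F_{TbT}$ lies in $[\alpha/L^2,\ 2/\alpha-1/L]$.
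\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose all training tasks are regular. By (R1), (R2) and \eqref{eq:erm}, Lemma~\ref{lem:train} applies with $\alpha=1/50$ and $L=10$. Hence $\etatr\in[1/5000,100]$.

Fix any $\eta$ in this interval. A new task is regular with probability at least $0.999$, and then $\|w_{t,\eta}\|=\Omega(\sigma)$ by Lemma~\ref{lem:norm}. For $\sigma_0$ large, this gives $R(\eta)\ge(\|w_{t,\eta}\|-1)^2=\Omega(\sigma^2)$. Therefore $\E R(\eta)=\Omega(\sigma^2)$.
\end{proof}

\subsection{Proof for Train-by-validation}

Now $V=\sigma^2d/n_1$. The reference step size and the interval are
\[
\eta_V=\frac1{Vt},\qquad J=\Big[\frac{\eta_V}2,\ \frac{3\eta_V}2\Big].
\]
By Lemma~\ref{lem:norm}, a step size can improve on the initialization only if $s=\eta t$ is $O(1/\sigma)$. In that range the output is close to $sg$, so the error is close to the parabola $1-2s+Vs^2$. This parabola is the same for all regular tasks.

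\begin{lemma}\label{lem:parabola}
If $\sigma$ exceeds a suitable absolute constant, then on every regular task
\[
R(\eta)\le1-\frac{0.7}V\quad\text{for }\eta\in J,
\qquad
R(\eta)\ge R(\eta_V)+\frac{0.1}V\quad\text{for }\eta\in[0,\infty)\setminus J .
\]
\end{lemma}

It remains to show that the validation loss detects this gap. The untruncated outputs lie on a curve of length $O(\sigma)$, whatever the value of $t$. One validation set therefore estimates all their errors at once.

\begin{lemma}\label{lem:holdout}
Fix the ground truth and training set of a regular task. With the expectation taken over its validation set,
\[
\E\sup_{\eta\ge0}\big|2\Delta(\eta)-\sigma^2-R(\eta)\big|=O\big(\sigma^2/\sqrt{n_2}\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Condition on the ground truths and training sets, and suppose all $m$ tasks are regular. Let $R_k$ be the error on task $k$. By Lemma~\ref{lem:holdout} and the triangle inequality,
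\[
S:=\sup_{\eta\ge0}\Big|2\hat F_{TbV}(\eta)-\sigma^2-\frac1m\sum_{k=1}^mR_k(\eta)\Big|
\]
has expectation $O(\sigma^2/\sqrt d)$. For $C_\sigma$ large, Markov's inequality gives $S\le0.04/V$ with probability at least $0.999$. In that case Lemma~\ref{lem:parabola} shows that every $\eta\notin J$ has
\[
2\hat F_{TbV}(\eta)-2\hat F_{TbV}(\eta_V)\ge0.1/V-2S>0 .
\]
Hence $\etava\in J$. For any $\eta\in J$, Lemma~\ref{lem:parabola} applied to a new task gives
\[
\E R(\eta)\le1-\frac{0.7}V+(41\sigma)^2p\le1-\frac1{2V},
\]
again for $C_\sigma$ large. The failure probabilities in (a) and (b) add up to at most $0.003$.
\end{proof}

\section{Conclusions}

We have proved the separation between train-by-train and train-by-validation by comparing step sizes on individual tasks. This works because, in high dimension, almost all tasks in this model agree on the few statistics that matter. For a distribution of dissimilar tasks, one should expect to need many tasks and a uniform convergence argument. We have not optimized the constants, and we have not treated the extension to stochastic gradient descent in Appendix D of \citet{wang}.

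\appendix

\section{Proofs of the lemmas in Section~\ref{sec:gen}}\label{app:lemmas}

\subsection{Most tasks are regular}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Apply Fact~\ref{fact:sv} to $X^\top$ with $r=\sqrt n/100$. Except with probability $2e^{-\Omega(d)}$, the square roots of the eigenvalues of $K$ lie in $[\sqrt{4/3}-1.01,\ 3.01]$. This gives (R1).

Condition on $w^*$ and choose coordinates in which it is the first basis vector. Write $X=[x\ \ Z]$, where $x$ is the first column. Then $y=x+\xi$ is independent of $Z$, and $g=(g_1,h)$ with
\[
g_1=\langle g,w^*\rangle=\langle x,y\rangle/n,\qquad h=Z^\top y/n .
\]
Let $\Pi$ be the orthogonal projection onto $y^\perp$. Given $x$ and $\xi$, we have $h\sim\mathcal N(0,\|y\|^2I_{d-1}/n^2)$. Moreover $h$ is then independent of $\Pi Z$, because the two depend on orthogonal components of the columns of $Z$. So, given $h$ as well, $\Pi Zh\sim\mathcal N(0,\|h\|^2\Pi)$.

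Write $a\approx b$ for $|a/b-1|\le\delta$. Each of the following is an instance of Fact~\ref{fact:chi}, so all six hold except with probability $12e^{-\Omega(\delta^2d)}$:
\begin{gather*}
\|x\|^2\approx n,\qquad\|\xi\|^2\approx\sigma^2n,\qquad\|y\|^2\approx(1+\sigma^2)n,\\
\|y-40\sigma Xu\|^2\approx\big(\sigma^2+\|w^*-40\sigma u\|^2\big)n,\\
\|h\|^2\approx(d-1)\|y\|^2/n^2,\qquad\|\Pi Zh\|^2\approx(n-1)\|h\|^2 .
\end{gather*}
For $\delta\le1/2$, the third and fourth give (R2). Let $o(1)$ denote terms that vanish as $\delta\to0$ and $d\to\infty$ with $\sigma$ fixed. Then
\[
g_1=\frac{\|x\|^2+\|y\|^2-\|\xi\|^2}{2n}=1+o(1),\qquad\|h\|^2=(1+\sigma^{-2})V+o(1).
\]
Thus $\|g\|^2/V=1+\sigma^{-2}+V^{-1}+o(1)$, where $\sigma^{-2}+V^{-1}\le2/\sigma^2<1/\sigma$. Finally, $\Pi y=0$ and $Ky=Xg=g_1x+Zh$, so for every $\mu$,
\[
\|(K-\mu I)y\|\ge\|\Pi Ky\|\ge\|\Pi Zh\|-|g_1|\,\|x\|\ge\big(\sqrt V-1-o(1)\big)\sqrt n .
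\]
For $\sigma\ge10$ we have $\sqrt V-1\ge\sigma+1/2$. Hence (R3) and (R4) hold once $\delta$ is small enough and $d$ is large enough, both in terms of $\sigma$ alone.
\end{proof}

\subsection{Lower bounding the norm of the output}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
We may assume that $\eta>0$ and that the run is not truncated. For every $q\ge0$,
\[
|1-q^t|\ge\tfrac12\min(1,\,t|1-q|).
\]
This follows from Bernoulli's inequality if $q\ge1$, and from $q^t\le e^{-t(1-q)}$ if $q<1$.

Put $\mu=\min(2/\eta,10)$. Let $\lambda\in[1/50,10]$ and $q=|1-\eta\lambda|$. Since $|\lambda-\mu|$ is at most $10$ and at most $|\lambda-2/\eta|$,
\[
|1-q|=\eta\min\big(\lambda,\ |\lambda-2/\eta|\big)\ge\eta\,|\lambda-\mu|/500 .
\]
Combining the two displays and using $|\lambda-\mu|/500\le1$, we get
\[
|1-(1-\eta\lambda)^t|\ge|1-q^t|\ge\frac{\min(1,\eta t)}{1000}\,|\lambda-\mu| .
\]
Since $XH=KX$ and $X\hat w=y$, equation \eqref{eq:gd} gives $Xw_{t,\eta}=(I-(I-\eta K)^t)y$. Apply the last display to each eigenvalue of $K$. By (R1) and (R4),
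\[
\sqrt{10n}\,\|w_{t,\eta}\|\ge\|Xw_{t,\eta}\|\ge\frac{\min(1,\eta t)}{1000}\,\|(K-\mu I)y\|\ge\frac{\min(1,\eta t)}{1000}\,\sigma\sqrt n .\qedhere
\]
\end{proof}

\subsection{Comparing training losses}

\begin{proof}[Proof of Lemma~\ref{lem:train}]
Fix a task. Its excess training loss is
\[
\mathcal E(w)=\hat f(w)-\hat f(\hat w)=\tfrac12(w-\hat w)^\top H(w-\hat w).
\]
We have $\mathcal E(0)>0$, since $\hat w$ is a nonzero vector in the range of $H$. By \eqref{eq:gd}, the ratio $\mathcal E(w_{t,\eta})/\mathcal E(0)$ for an untruncated run is a weighted average of $(1-\eta\lambda)^{2t}$ over the nonzero eigenvalues $\lambda$ of $H$. For a truncated run it exceeds $1$, by hypothesis.

Let $q=1-\alpha/L$. The run with step size $1/L$ is not truncated, so its ratio is at most $q^{2t}$. If $\eta$ is outside the stated interval, then $|1-\eta\lambda|>q$ for all $\lambda\in[\alpha,L]$. Its ratio therefore exceeds $q^{2t}$, whether or not the run is truncated. So $1/L$ has strictly smaller training loss than $\eta$ on every task, and $\eta$ is not a minimizer.
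\end{proof}

\subsection{Behavior of the error}

\begin{proof}[Proof of Lemma~\ref{lem:parabola}]
Assume $\sigma\ge80000$, and put $s=\eta t$ and $z=Vs=\eta/\eta_V$.

First let $s\le8000/\sigma$, a range that includes all $\eta\in J$. Then $\eta\le1/10$, so the run is not truncated, and $\|I-(I-\eta H)^j\|\le10\eta j\le10s$ for $j<t$. By \eqref{eq:gd},
\[
\|w_{t,\eta}-sg\|\le10s^2\|g\| .
\]
Using (R3), $\|g\|=O(\sigma)$ and $s=O(1/\sigma)$, we obtain
\[
\langle w_{t,\eta},w^*\rangle=s+O(s/\sigma+\sigma s^2),\qquad\|w_{t,\eta}\|^2=Vs^2\big(1+O(1/\sigma)\big).
\]
Since $V\ge\sigma^2$, it follows that
\[
V\big(R(\eta)-1\big)=z^2-2z+O\big((z+z^2)/\sigma\big).
\]
For $\sigma$ large, the last term is at most $0.01(z+z^2)$ in absolute value. So $V(R(\eta)-1)$ is
\begin{itemize}
\item at most $-0.98$ when $z=1$;
\item at most $-0.75+0.0375<-0.7$ when $z\in[1/2,3/2]$;
\item at least $0.99z^2-2.01z\ge-0.7875$ when $z\notin[1/2,3/2]$.
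\end{itemize}
If instead $s>8000/\sigma$, Lemma~\ref{lem:norm} gives $\|w_{t,\eta}\|\ge2$, so $V(R(\eta)-1)\ge0$. Both claims follow.
\end{proof}

\subsection{Accuracy of the validation loss}

\begin{proof}[Proof of Lemma~\ref{lem:holdout}]
We first bound the length of the curve $\eta\mapsto v_{t,\eta}$. Let $\bar\eta$ be the supremum of the step sizes whose runs are not truncated. It is at least $1/10$, and it is finite because $v_{1,\eta}=\eta g$. By continuity, $\|v_{\tau,\bar\eta}\|\le40\sigma$ for all $\tau\le t$. Hence
\[
\bar\eta\,\|(I-\bar\eta H)^{t-1}g\|=\|v_{t,\bar\eta}-v_{t-1,\bar\eta}\|\le80\sigma .
\]
For $0\le\eta\le\bar\eta$ and $\lambda\ge1/50$, the two possible signs of $1-\eta\lambda$ give
\[
|1-\eta\lambda|\le\max\big\{(1-\eta/50)_+,\ (\eta/\bar\eta)\,|1-\bar\eta\lambda|\big\}.
\]
The vector $g$ lies in the range of $H$. Expanding it in eigenvectors and using (R1),
\[
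\|\partial_\eta v_{t,\eta}\|=t\,\|(I-\eta H)^{t-1}g\|\le t(1-\eta/50)_+^{t-1}\,\|g\|+80\sigma\,\frac{t\eta^{t-1}}{\bar\eta^{\,t}} .
\]
Integrating gives
\begin{equation}\label{eq:length}
\int_0^{\bar\eta}\|\partial_\eta v_{t,\eta}\|\,d\eta\le50\|g\|+80\sigma=O(\sigma).
\end{equation}
The curve starts at $0$, so also $\|v_{t,\eta}\|=O(\sigma)$ throughout $[0,\bar\eta]$.

Now let $G=[X'\ \ \xi'/\sigma]$, an $n_2\times(d+1)$ standard Gaussian matrix, and let $A=G^\top G/n_2-I$. For fixed vectors $a$ and $b$, the variable $a^\top Ab$ has mean $0$ and variance $(\|a\|^2\|b\|^2+\langle a,b\rangle^2)/n_2$. Thus
\begin{equation}\label{eq:bilinear}
\E|a^\top Ab|\le\sqrt{2/n_2}\,\|a\|\,\|b\| .
\end{equation}
For $a=(w^*-w_{t,\eta},\sigma)$ we have $y'-X'w_{t,\eta}=Ga$, and so $2\Delta(\eta)-\sigma^2-R(\eta)=a^\top Aa$. If the run is truncated, $a$ equals $b:=(w^*-40\sigma u,\sigma)$. Otherwise $\eta\le\bar\eta$, and $a$ equals $a_\eta:=(w^*-v_{t,\eta},\sigma)$. By the fundamental theorem of calculus,
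\[
\sup_{\eta\ge0}\big|2\Delta(\eta)-\sigma^2-R(\eta)\big|
\le|b^\top Ab|+|a_0^\top Aa_0|+2\int_0^{\bar\eta}\big|a_\eta^\top A\,\partial_\eta a_\eta\big|\,d\eta .
\]
The vectors $b$ and $a_\eta$ have norm $O(\sigma)$, and neither they nor $\bar\eta$ depend on the validation set. Take expectations, and apply \eqref{eq:bilinear} and then \eqref{eq:length}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Proof for train-by-train with many samples}\label{app:large}

When $n\gg d$, the interval in Lemma~\ref{lem:train} is so short that every step size in it converges quickly on a new task.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Call a task \emph{good} if all eigenvalues of $H$ lie in $[0.9,1.1]$, $\|\xi\|^2\le2\sigma^2n$ and $\hat w\ne0$. The last condition holds almost surely. For $C$ large, Facts~\ref{fact:chi} and~\ref{fact:sv} show that a task fails to be good with probability $p'\le e^{-\Omega(n)}$. Hence all training tasks are good with probability at least $0.99$.

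On a good task, $\hat w=w^*+X^\dagger\xi$ has norm at most $3\sigma$. Its excess training loss therefore satisfies
\[
\mathcal E(40\sigma u)\ge0.45\,(37\sigma)^2>0.55\,(3\sigma)^2\ge\mathcal E(0).
\]
Lemma~\ref{lem:train} with $\alpha=0.9$ and $L=1.1$ now gives $\etatr\in[0.7,1.35]$.

Fix $\eta$ in this interval. On a good new task $\|I-\eta H\|\le1/2$. By \eqref{eq:gd}, the run is not truncated and $\|w_{t,\eta}-\hat w\|\le3\sigma2^{-t}$. On any other task, $\|w_{t,\eta}-w^*\|\le41\sigma$. Fact~\ref{fact:wishart} gives $\E\|\hat w-w^*\|^2=\sigma^2d/(n-d-1)$, so by Minkowski's inequality,
\[
\frac{\sqrt{\E R(\eta)}}\sigma\le\sqrt{\frac d{n-d-1}}+3\cdot2^{-t}+41\sqrt{p'} .
\]
Our hypotheses give $d/n\le\epsilon/C$, $2^{-t}\le\epsilon d/n$, $n\ge C$ and $\epsilon\ge1/n$. For $C$ large, the first term is thus at most $(1+\epsilon/9)\sqrt{d/n}$, and each of the others is at most $(\epsilon/9)\sqrt{d/n}$. Finally, $(1+\epsilon/3)^2\le1+\epsilon$.
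\end{proof}

\section{Proof for meta-gradient descent on a quadratic objective}\label{app:meta}

The optimization results of \citet{wang} concern a single objective $f(w)=\frac12w^\top Hw$, without truncation. Let $H$ have eigenvalues $L=\lambda_1\ge\dots\ge\lambda_d=\alpha>0$, with $L>\alpha$. Gradient descent starts from a unit vector with coordinates $c_i$ in the eigenbasis, and $c_{\min}=\min(|c_1|,|c_d|)>0$. The loss after $t$ steps and its derivative are
\[
\phi(\eta)=\tfrac12\sum_ic_i^2\lambda_i(1-\eta\lambda_i)^{2t},\qquad
\phi'(\eta)=-t\sum_ic_i^2\lambda_i^2(1-\eta\lambda_i)^{2t-1}.
\]
Their Theorem 3, on the explosion and vanishing of $\phi'$, is read off from this formula, and we have nothing to add to it. The next result gives their Theorem 4. Its bound on the derivative is proved as in their paper. The new step is a differential inequality that replaces their four-case lower bound.

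\begin{theorem}
The function $F=\frac1t\log\phi$ has a unique minimizer $\eta^*$, and $|F'|\le D:=\frac{4L^3}{c_{\min}^2\alpha(L-\alpha)}$. Let $\eta_0\in[0,M]$ and $\eta_k=\big(\eta_{k-1}-F'(\eta_{k-1})/\sqrt k\big)_+$. With $B=\max(M,1/\alpha+D)$,
\[
|\eta_k-\eta^*|\le2\max(B^3,D)/\sqrt k\qquad\text{for all }k\ge1 .
\]
Taking $M\ge1$, this is at most $\epsilon$ for all $k\ge\frac{M^6}{\epsilon^2}\,\mathrm{poly}\big(\frac1{c_{\min}},L,\frac1\alpha,\frac1{L-\alpha}\big)$.
\end{theorem}

\begin{proof}
The function $\phi'$ is strictly increasing and vanishes at some $\eta^*\in[1/L,1/\alpha]$. So $F'=\phi'/(t\phi)$ has the sign of $\eta-\eta^*$. Let $q=\max(|1-\eta\alpha|,|1-\eta L|)\ge\frac{L-\alpha}{L+\alpha}$. Then $|\phi'|\le tL^2q^{2t-1}$ and $\phi\ge\frac12c_{\min}^2\alpha q^{2t}$, which gives $|F'|\le D$. In particular, all $\eta_k$ lie in $[0,B]$.

On $[0,B]$ we have $|1-\eta\lambda_i|\le B\lambda_i$. Comparing term by term, $\phi''\ge2t(2t-1)\phi/B^2$. Therefore
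\[
F''=\frac{\phi''}{t\phi}-t(F')^2\ge t\Big(\frac2{B^2}-(F')^2\Big),
\]
so $F''\ge1/B^2$ wherever $|F'|\le1/B$. As $\eta$ moves away from $\eta^*$, the value $|F'|$ thus grows at rate at least $1/B^2$ until it reaches $1/B$, and it cannot then fall below $1/B$. Since $|\eta-\eta^*|\le B$, we get $|F'(\eta)|\ge|\eta-\eta^*|/B^2$ on $[0,B]$.

Let $\delta_j=|\eta_j-\eta^*|$. If step $j$ crosses $\eta^*$, then $\delta_j\le D/\sqrt j$. Otherwise $\delta_j\le e^{-1/(B^2\sqrt j)}\delta_{j-1}$. Applying this for $k/2<j\le k$ gives
\[
\delta_k\le\max\big\{Be^{-\sqrt k/(2B^2)},\ D\sqrt{2/k}\big\}.
\]
The claim follows from $e^{-x}\le1/x$ for $x>0$.
\end{proof}

\section{Tools}\label{app:tools}

Theorem~\ref{thm:main} uses only the first two facts.

\begin{fact}[{\citealp[Example 2.11]{wainwright}}]\label{fact:chi}
If $Q$ is chi-squared with $k$ degrees of freedom and $0<\delta<1$, then $\Pr[\,|Q/k-1|\ge\delta\,]\le2e^{-k\delta^2/8}$.
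\end{fact}

\begin{fact}[{\citealp[Corollary 5.35]{vershynin}}]\label{fact:sv}
Let $N\ge k$ and $r\ge0$. With probability at least $1-2e^{-r^2/2}$, all $k$ singular values of an $N\times k$ standard Gaussian matrix are within $\sqrt k+r$ of $\sqrt N$.
\end{fact}

\begin{fact}[{\citealp[Section 7.7]{anderson}}]\label{fact:wishart}
If $X$ is an $n\times d$ standard Gaussian matrix and $n>d+1$, then $\E(X^\top X)^{-1}=I_d/(n-d-1)$.
\end{fact}

\end{document}
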